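# Short proofs for Γ-robust linear complementarity problems with ellipsoidal uncertainty sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Krebs, Müller, and Schmidt (2022) derive a convex counterpart of the Γ-robust linear complementarity problem (LCP) with a positive semidefinite matrix $M$ and ellipsoidal uncertainty in the vector $q$. Their existence theorem states that this counterpart has a solution if it is feasible and every entry of $q$ is uncertain. We prove this theorem, for arbitrary $M$, by one inequality and the Weierstrass theorem. We also derive the counterpart itself without a duality theorem. The same methods give the counterpart for positive semidefinite perturbations of $M$, and its solvability if it is feasible and one perturbation is positive definite. Finally, if only $q$ is uncertain and the uncertainty set is nonempty and compact, we show that feasibility alone implies solvability.

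*Keywords:* robust optimization; linear complementarity problems; ellipsoidal uncertainty sets; existence of solutions

## 1. Introduction

If the data of a linear complementarity problem (LCP) are uncertain, a single point will rarely solve it in all scenarios. The robust approach therefore asks for a point that is feasible in all scenarios and has the smallest worst-case complementarity gap. Strictly robust LCPs are studied in Wu et al. (2011) and Xie and Shanbhag (2016). Krebs and Schmidt (2020) apply the less conservative Γ-approach of Bertsimas and Sim (2004) with box- and $\ell_1$-uncertainty sets, and Krebs et al. (2022) treat ellipsoidal sets.

For an uncertain LCP vector, the last paper first uses Lagrangian duality to obtain a counterpart with a second-order cone constraint (Theorem 2 there). It then asks whether this counterpart attains its infimum, which does not follow from the theorem of Frank and Wolfe (1956). We regard the answer, Theorem 9 there, as the main theorem. Its published proof combines a recession cone criterion from Bertsekas (2009) with a case analysis of the directions of recession.

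Our contribution is a proof of this theorem that needs no recession cones, no cases, and no convexity. Robust feasibility keeps every nominal slack above a positive constant, so the nominal gap already bounds the variables. The argument also avoids an incorrect step in the published proof; see Remark 2. In addition, we give elementary proofs of the reformulation and of the corresponding results for an uncertain matrix (Theorems 2, 5, and 10 there). None of these proofs uses a result of Krebs et al. (2022) or any theorem of optimization beyond that of Weierstrass. A separate short argument, based on the decomposition theorem for polyhedra, shows that for an uncertain vector the existence theorem needs no assumption other than feasibility.

Section 2 fixes the notation. The counterparts are derived in Section 3 and the existence theorems are proved in Section 4. Section 5 concludes.

## 2. Problem statement

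We write $[n]:=\{1,\dots,n\}$ and read inequalities between vectors componentwise. Positive (semi)definite matrices need not be symmetric.

Let $\mathcal U\subseteq\mathbb R^m$ be nonempty and compact, and let $M(u)\in\mathbb R^{n\times n}$ and $q(u)\in\mathbb R^n$ depend affinely on $u$. The robust counterpart of the uncertain LCP

$$0\le x\perp M(u)x+q(u)\ge0,\qquad u\in\mathcal U,$$

is the problem

$$\min_{x\in\mathcal X}\ G(x):=\max_{u\in\mathcal U}\ x^\top\bigl(M(u)x+q(u)\bigr),\tag{1}$$

where

$$\mathcal X:=\{x\ge0:\ M(u)x+q(u)\ge0\text{ for all }u\in\mathcal U\}.$$

Our main interest is in the convex ellipsoidal uncertainty set

$$\mathcal U^2_\Gamma:=\{u\in\mathbb R^m:\ \|u\|_2\le1,\ \|u\|_1\le\Gamma\}.$$

Throughout, $\Gamma$ is a positive real number.

We call a problem in $x$ and auxiliary variables *equivalent* to (1) if its feasible set projects onto $\mathcal X$ and, for each $x\in\mathcal X$, the minimum of its objective over the feasible auxiliary variables is attained and equals $G(x)$. The solutions of (1) are then exactly the $x$-parts of the solutions of that problem.

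## 3. Tractable counterparts

Both counterparts follow from one known identity, which we prove directly.

**Lemma 1.** *For every $v\in\mathbb R^m$,*

$$\max_{u\in\mathcal U^2_\Gamma}u^\top v=\min_{\alpha\ge0,\ \beta\ge0}\bigl\{\alpha\Gamma+\|\beta\|_2:\ \alpha+\beta_l\ge|v_l|,\ l\in[m]\bigr\}.$$

*Proof.* Both extrema are attained, since $\mathcal U^2_\Gamma$ and the sublevel sets of the right-hand problem are compact. Neither side changes if we flip the sign of an entry of $v$, so let $v\ge0$. For feasible $u$ and $(\alpha,\beta)$, the Cauchy–Schwarz inequality gives

$$u^\top v\le\sum_{l\in[m]}|u_l|(\alpha+\beta_l)\le\alpha\Gamma+\|\beta\|_2.$$

Conversely, fix $\varepsilon>0$. For $\alpha\ge0$, set

$$\beta_l:=\max\{v_l-\alpha,0\},\quad l\in[m],\qquad u:=\frac{\beta}{\|\beta\|_2+\varepsilon}.$$

The vector $u$ is continuous in $\alpha$ and vanishes for large $\alpha$. Hence, there is a least $\alpha\ge0$ with $\|u\|_1\le\Gamma$, and it satisfies $\alpha=0$ or $\|u\|_1=\Gamma$. For this choice, both $u$ and $(\alpha,\beta)$ are feasible. Since $v_l=\alpha+\beta_l$ whenever $u_l\ne0$, we obtain

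$$u^\top v=\alpha\|u\|_1+\frac{\|\beta\|_2^2}{\|\beta\|_2+\varepsilon}\ge\alpha\Gamma+\|\beta\|_2-\varepsilon.$$

Thus, the maximum is at least the minimum less $\varepsilon$, for every $\varepsilon>0$. □

**Remark 1.** The identity is a special case of the formula for the support function of an intersection (Rockafellar, 1970, Section 16); see also Luss and Teboulle (2013). The vector $u$ with $\varepsilon=0$ is the normalized soft-thresholding vector of Witten et al. (2009, Lemma 2.2). That version requires a separate treatment of ties: if more than $\Gamma^2$ entries of $v$ share the largest absolute value, no threshold yields a point of $\mathcal U^2_\Gamma$. Our only change is the term $\varepsilon$, which removes this case distinction.

### 3.1. Uncertain LCP vector $q$

Let $M(u)=M$ and $q(u)=q^0+\sum_{l\in[m]}u_lq^l$. Define $p\in\mathbb R^n$ by

$$p_i:=\min_{u\in\mathcal U}\sum_{l\in[m]}u_lq^l_i,\qquad i\in[n].\tag{2}$$

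Taking the worst case in each row and in the objective gives

$$\mathcal X=\{x\ge0:\ Mx+q^0+p\ge0\},\qquad G(x)=x^\top(Mx+q^0)+\max_{u\in\mathcal U}\sum_{l\in[m]}u_l\,x^\top q^l.\tag{3}$$

**Theorem 1** (Theorem 2 and Corollary 1 in Krebs et al. (2022))**.** *For $\mathcal U=\mathcal U^2_\Gamma$, Problem (1) is equivalent to the following problem in $z=(x,\alpha,\beta,\mu)$:*

$$\min_{z\ge0}\quad f(z):=x^\top(Mx+q^0)+\alpha\Gamma+\mu\tag{4a}$$

$$\text{s.t.}\quad Mx+q^0+p\ge0,\tag{4b}$$

$$\alpha+\beta_l\ge|x^\top q^l|,\quad l\in[m],\tag{4c}$$

$$\mu\ge\|\beta\|_2.\tag{4d}$$

*This problem is convex if $M$ is positive semidefinite.*

*Proof.* Apply Lemma 1 with $v_l=x^\top q^l$ to (3). The constraints are convex, and so is $f$ if $M$ is positive semidefinite. □

Writing (4c) as pairs of linear inequalities gives Problem (15) of Krebs et al. (2022). Eliminating $\mu$ gives their Problem (11).

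### 3.2. Uncertain LCP matrix $M$

Now let $q(u)=q$ and $M(u)=M^0+\sum_{l\in[m]}u_lM^l$.

**Theorem 2** (Theorem 5 and Corollary 3 in Krebs et al. (2022))**.** *Let $\mathcal U=\mathcal U^2_\Gamma$ and let $M^0,\dots,M^m$ be positive semidefinite. Then, Problem (1) is equivalent to the following convex problem in $z=(x,\alpha,\beta,\gamma,\delta)$:*

$$\min_{z\ge0}\quad x^\top(M^0x+q)+\alpha\Gamma+\|\beta\|_2\tag{5a}$$

$$\text{s.t.}\quad (M^0x+q)_i\ge\gamma_i\Gamma+\|\delta_i\|_2,\quad i\in[n],\tag{5b}$$

$$\alpha+\beta_l\ge x^\top M^lx,\quad l\in[m],\tag{5c}$$

$$\gamma_i+\delta_{i,l}\ge|(M^lx)_i|,\quad i\in[n],\ l\in[m].\tag{5d}$$

*Proof.* Lemma 1 with $v_l=x^\top M^lx\ge0$ turns $G$ into (5a) and (5c). Since $\mathcal U^2_\Gamma=-\mathcal U^2_\Gamma$, a point $x\ge0$ lies in $\mathcal X$ if and only if

$$(M^0x+q)_i\ge\max_{u\in\mathcal U^2_\Gamma}\sum_{l\in[m]}u_l(M^lx)_i,\qquad i\in[n].$$

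Lemma 1 with $v_l=(M^lx)_i$ turns these conditions into (5b) and (5d). The problem is convex because all its quadratic forms are positive semidefinite. □

## 4. Existence and uniqueness

We now prove the main theorem. It contains Theorem 9 of Krebs et al. (2022), which additionally assumes that $M$ is positive semidefinite. The proof does not use Lemma 1 or Theorem 1.

**Theorem 3.** *Let $M$ be arbitrary and let $p$ be given by (2) with $\mathcal U=\mathcal U^2_\Gamma$. If Problem (4) is feasible and every $i\in[n]$ satisfies $q^l_i\ne0$ for some $l\in[m]$, then the solution set of (4) is nonempty and compact.*

*Proof.* The set $\mathcal U^2_\Gamma$ is a neighborhood of the origin and each linear form in (2) is nonzero, so $p_i<0$ for all $i\in[n]$. Multiplying (4b) by $x^\top\ge0$ shows that every feasible $z$ satisfies

$$f(z)\ \ge\ \sum_{i\in[n]}|p_i|\,x_i+\Gamma\alpha+\mu.\tag{6}$$

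All coefficients on the right are positive, $z\ge0$, and $\|\beta\|_2\le\mu$. Hence, for any feasible $\bar z$, the nonempty closed set of feasible points $z$ with $f(z)\le f(\bar z)$ is bounded. The claim follows from the Weierstrass theorem. □

**Remark 2.** The published proof considers a direction of recession $d$ of the feasible set with $d_x\ne0$. From $d_{x_i}q^l_i\ne0$, it infers that $|(x+\lambda d_x)^\top q^l|$ grows with $\lambda$, and thus that $(d_\alpha,d_\mu)\ne0$. However, the terms of $d_x^\top q^l$ may cancel. For $n=2$, $m=1$, $M=I$, $q^1=(1,-1)^\top$, and $d_x=(1,1)^\top$, the vector $(d_x,0,0,0)$ is a direction of recession. Inequality (6) is not affected by such cancellation.

The same reasoning applies to an uncertain matrix and gives Theorem 10 of Krebs et al. (2022).

**Theorem 4.** *If Problem (5) is feasible and $M^k$ is positive definite for some $k\in[m]$, then the solution set of (5) is nonempty and compact.*

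*Proof.* By (5b), every feasible point satisfies $x^\top(M^0x+q)\ge0$. An upper bound on the objective thus bounds $\alpha$ and $\beta$. Next, (5c) with $l=k$ bounds $x$, and then (5b) bounds $\gamma$ and $\delta$. The feasible sublevel sets are therefore compact, and the Weierstrass theorem applies. □

If some entries of $q$ are certain, the sublevel sets of (4) may be unbounded. General attainment results for unbounded problems can be obtained from parametric quadratic programming. See Martinez-Legaz et al. (2018) for quadratic functions on the sum of a compact set and a polyhedral cone, and the preprint arXiv:2612.08692 (2026) for objectives with an additional nonquadratic term. We do not claim that the next statement is beyond the reach of such results. Its proof needs none of them, because the gap is a product of two nonnegative vectors.

We use only the decomposition theorem for polyhedra: every nonempty polyhedron $\{x:Ax\ge b\}$ equals $K+\{d:Ad\ge0\}$ for some polytope $K$ (Schrijver, 1986, Corollary 7.1b and Section 8.2).

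**Theorem 5.** *Let only $q$ be uncertain, let $M$ be arbitrary, and let $\mathcal U$ be nonempty and compact. If Problem (1) is feasible, it has a solution. In particular, Problem (4) has a solution whenever it is feasible.*

*Proof.* By (3), we have $\mathcal X=K+\{d:\ d\ge0,\ Md\ge0\}$ for a nonempty polytope $K\subseteq\mathcal X$. Write $x\in\mathcal X$ accordingly as $x=y+d$. Then,

$$0\le y\le x\qquad\text{and}\qquad0\le My+q(u)\le Mx+q(u)\quad\text{for all }u\in\mathcal U,$$

so $G(y)\le G(x)$. By (3), $G$ is the sum of a quadratic and a Lipschitz continuous function. It thus has a minimizer on the compact set $K$, and this point minimizes $G$ on $\mathcal X$. The statement on (4) follows from Theorem 1. □

**Remark 3.** Theorem 5 covers the compact, in general nonconvex, set

$$\mathring{\mathcal U}^2_\Gamma:=\{u\in\mathbb R^m:\ \|u\|_2\le1,\ |\{l\in[m]:u_l\ne0\}|\le\Gamma\}.$$

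For uncertain $q$, this answers the existence question left open at the end of Section 4 in Krebs et al. (2022).

**Remark 4.** The known uniqueness in $x$ follows from the usual midpoint argument. Let $M$ in Theorem 1, or $M^0$ in Theorem 2, be positive definite. The midpoint of two solutions with different $x$-parts would be feasible and have a strictly smaller objective value.

## 5. Conclusion

The existence theorem of Krebs et al. (2022) for an uncertain LCP vector follows from multiplying the robust feasibility constraint by $x$. Their convex counterparts for $\mathcal U^2_\Gamma$ follow from the Cauchy–Schwarz inequality and the choice of one threshold. If only $q$ is uncertain, feasibility implies solvability for every nonempty compact uncertainty set. This last argument relies on a polyhedral feasible set, so it does not carry over to ellipsoidal uncertainty in $M$, where we retain the original assumption that one perturbation is positive definite.
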